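# Sample Complexity of Density Clustering for Lipschitz Images of Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to recover geometrically well-conditioned density clusters in $\mathbb R^d$. We assume that every cluster is an $L$-Lipschitz image of a convex body of diameter $\rho$, with a law within constant factors of the image of a log-concave measure. The clusters are $\sigma$ apart, have mass bounded below, and lie in a ball of radius at most $e^d\sigma$. The background has mass at most a small multiple of $\sigma/(L\rho)$. Let $\kappa=(L\rho/\sigma)^2$. For every fixed, sufficiently large $\kappa$, the minimax sample complexity at constant accuracy is $d^{\Theta(\kappa)}$ as $d\to\infty$. If $\kappa\le d$ grows with $d$, the logarithm of the sample complexity equals $\kappa$ up to factors polylogarithmic in $d$. Our estimator is not computationally efficient. When the Lipschitz maps need not be injective, we show that statistical query algorithms have complexity $e^{\Omega(d)}$ already at a constant value of $\kappa$.

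## 1 Introduction.

Density clustering seeks the connected regions of high density of an unknown distribution (Hartigan, 1975). The standard guarantees require enough data to populate balls whose radius is the separation $\sigma$ between clusters. If a cluster is uniform on a ball of diameter $\rho\ge4\sigma$, each such ball has mass at most $2^{-d}$. These guarantees therefore need exponentially many samples, even when the separation is a constant fraction of the diameter.

Green, Balakrishnan and Tibshirani (2019) asked which density clusters can be found by personalized PageRank (PPR) on a neighborhood graph. They identified a geometric condition: the cluster should be an $L$-Lipschitz, volume-preserving image of a convex set whose diameter $\rho$ is not too large. They also showed that PPR can fail on long, thin clusters. Their bounds concern one algorithm, and they left the statistical difficulty of the problem open.

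We show that this geometry determines the statistical difficulty. The relevant quantity is

$$\kappa:=(L\rho/\sigma)^2,$$

which is the geometric factor in their mixing time bound when the graph radius is proportional to $\sigma$. Our results assume that *all* clusters are well-conditioned and that the background has small mass.

1. For fixed $\kappa$, we recover the clusters, and their number, from $d^{O(\kappa)}$ samples (Theorem 1). The shapes, the maps and the densities are all unknown.
2. For $\kappa$ above a universal constant and $d$ large, every estimator needs $d^{\Omega(\kappa)}$ samples (Theorem 2). This holds even for two uniform clusters with volume-preserving maps, no noise, and labelled data.
3. If non-injective maps are allowed, statistical query algorithms need exponentially many queries or exponentially small tolerance, at a constant $\kappa$ (Theorem 3).

## 2 Main results.

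Throughout, $c,C>0$ denote universal constants whose values may change from line to line. Fix $L,\rho,\sigma>0$ with $\kappa\ge1$, and fix $\Lambda\ge1$, $w\in(0,1/2]$, $\epsilon\ge0$ and $R\ge L\rho$. We observe $n$ independent samples from

$$\mathbb P=\sum_{i=1}^k w_i\mathbb P_i+w_0\mathbb Q,$$

where $k\ge1$ is unknown and the following conditions hold.

**(A1) Lipschitz embedding.** The $i$th cluster is $\mathcal C_i=g_i(\mathcal K_i)\subset B(0,R)$. Here $\mathcal K_i\subset\mathbb R^d$ is a convex body of diameter at most $\rho$, and $g_i$ is $L$-Lipschitz.

**(A2) Bounded density.** There is a log-concave probability measure $\mu_i$ on $\mathcal K_i$, having a density, whose image $\nu_i=(g_i)_\#\mu_i$ satisfies $\Lambda^{-1}\nu_i\le\mathbb P_i\le\Lambda\nu_i$.

**(A3) Separation.** $\mathrm{dist}(\mathcal C_i,\mathcal C_j)\ge\sigma$ for $i\ne j$.

**(A4) Weights and noise.** $w_i\ge w$ for $i\ge1$, and $w_0\le\epsilon$. The distribution $\mathbb Q$ is arbitrary.

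We call such a collection of objects a *model*. If $\mu_i$ is uniform and $g_i$ is a volume-preserving injection, then (A2) says that $\mathbb P_i$ has a density on $\mathcal C_i$ bounded above and below. This is the case considered by Green et al.

Up to rescaling, the class of models depends on $(L,\rho,\sigma,R)$ only through $\kappa$ and $R/\sigma$, and it grows with both.

An estimator returns a rule $\widehat y:\mathbb R^d\to\{0,1,2,\dots\}$, where $0$ means unassigned. Its error is

$$\mathrm{err}(\widehat y)=\min_\pi\sum_{i=1}^kw_i\,\mathbb P_i\big(\widehat y\ne\pi(i)\big),$$

the minimum being over injections $\pi:\{1,\dots,k\}\to\{1,2,\dots\}$. For the best $\pi$, each set $\widehat C_i=\{\widehat y=\pi(i)\}$ satisfies $\mathbb P(\widehat C_i\,\triangle\,\mathcal C_i)\le\mathrm{err}(\widehat y)+\epsilon$. So this loss also controls the symmetric set difference.

### 2.1 Upper bound.

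For a target accuracy $0<\delta\le w/8$, put

$$\theta=\frac{\delta w}{24\Lambda^2\sqrt\kappa},\qquad \ell=\log\frac{\kappa\Lambda}{\delta w},\qquad D=\lceil3456\,\kappa\rceil .$$

**Theorem 1.** *Assume (A1)–(A4) with $\epsilon\le\theta$. There is an estimator, depending on the parameters above but not on $k$, with the following property. If*

$$n\ge A\cdot d\binom{d+D}{D}\log\Big(2+\frac R\sigma\Big),\qquad \log A=C\kappa\ell^3\min\{\log(ed),\ \kappa\ell^2\},\tag{1}$$

*then with probability at least $1-e^{-d}$ it returns exactly $k$ clusters and $\mathrm{err}(\widehat y)\le\delta$.*

The factor $A$ is bounded independently of $d$. As $d\to\infty$, the exponent of $d$ therefore depends only on $\kappa$, and not on the accuracy, the number of clusters or the density ratio.

The order $\kappa^{-1/2}$ of the noise level cannot be improved. When $d=L=1$, the uniform law on an interval of length $\rho$ is a single cluster. It is also two clusters at distance $\sigma$, together with background mass $\sigma/\rho=\kappa^{-1/2}$.

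### 2.2 Lower bound.

**Theorem 2.** *Suppose $\kappa\ge C$, $d\ge C\kappa\log\kappa$, and*

$$1\le n\le\Big(\frac{c\,d}{\kappa\log\kappa}\Big)^{c\kappa}.\tag{2}$$

*For every estimator, even one given the cluster labels of all $n$ samples, there is a model satisfying (A1)–(A4) on which $\mathbb E\,\mathrm{err}(\widehat y)\ge0.4$. This model has two clusters of weight $1/2$ and no noise. Each cluster is uniform on the image of a convex body under a volume-preserving map that is $2$-Lipschitz and has a $2$-Lipschitz inverse.*

On such a model, placing all points in one cluster gives error $1/2$.

### 2.3 Comparison of the two bounds.

Let $n^*$ be the least sample size at which some estimator achieves error at most $\delta$ with probability at least $0.9$ on every model.

**Corollary 1.** *Fix $w,\Lambda$ and $\delta\le w/8$. Suppose $\epsilon\le\theta$ and $L\rho\le R\le e^d\sigma$.*

*(i) For every fixed $\kappa\ge C$,*

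$$c\kappa\le\liminf_{d\to\infty}\frac{\log n^*}{\log d}\le\limsup_{d\to\infty}\frac{\log n^*}{\log d}\le C\kappa .$$

*(ii) Uniformly over $C\le\kappa\le d$,*

$$\frac{c\,\kappa}{\log d}\le\log n^*\le C_{w,\Lambda,\delta}\,\kappa\log^4d .$$

*Proof.* The upper bounds follow from (1), using the second term of the minimum for (i) and the first for (ii). Since $\delta\le1/16$, an expected error of $0.4$ rules out success with probability $0.9$. Theorem 2 then gives the lower bound in (i). For (ii), apply it with $\min\{\kappa,c_1d/\log d\}$ in place of $\kappa$, where $c_1$ is small enough that the base in (2) is at least $2$. □

Under the same assumptions, the corollary also shows that labels do not change the order of the exponent.

### 2.4 Computational complexity.

A statistical query algorithm with tolerance $\tau$ adaptively chooses functions $\psi:\mathbb R^d\to[-1,1]$. For each it receives a number within $\tau$ of $\mathbb E_{\mathbb P}\psi$ (Kearns, 1998; Feldman et al., 2017).

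**Theorem 3.** *There is a universal constant $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$ and $d\ge C$. For every algorithm making at most $e^{cd}$ statistical queries of tolerance $e^{-cd}$, there are a model satisfying (A1)–(A4) and valid answers to the queries for which $\mathbb E\,\mathrm{err}(\widehat y)\ge0.4$. The model has two clusters of weight $1/2$, no noise, $\Lambda=1$, and a Lebesgue density. Its maps $g_i$ are not injective.*

### 2.5 Related work and scope.

- Rates for density clustering are given by Rinaldo and Wasserman (2010), Chaudhuri et al. (2014) and Steinwart (2015). Balakrishnan et al. (2013) replace $d$ by the dimension of a supporting manifold. These results allow more general shapes and backgrounds, but their sample sizes depend on the mass of small balls. To our knowledge, Theorem 1 is the first bound polynomial in $d$ for full-dimensional clusters of the form (A1).

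- Efficient algorithms are known for nonparametric mixtures with well-separated means (Kothari, Steinhardt and Steurer, 2018; Liu and Li, 2022). We assume nothing about the means.

- The closest result in spirit is due to Bizeul and Klartag (2025). They use polynomial approximation to learn a Lipschitz *function* of an observed input from polynomially many samples, with matching entropy bounds. Lemma 1 uses the same idea. In our problem the inputs, their law and the labels are all hidden. Moreover, the lower bound requires maps whose images are separated everywhere.

- Lemma 9 adapts a calculation of Chen and Klartag (2026) from moment measures to a Gaussian source, using the Monge–Ampère calculus of Kolesnikov (2013). We include it as a tool and claim no priority for it. Lemma 4 follows the net argument for random projections of manifolds (Baraniuk and Wakin, 2009). Theorem 3 builds on the hardness of parity (Kearns, 1998), and on the use of local Boolean maps as Lipschitz generators (Chen, Li, Li and Meka, 2022).

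- The PPR guarantee of Green et al. is local: it constrains only the target cluster and its surroundings. Ours constrains every cluster and the total background mass, so neither result contains the other. We also do not know whether Theorem 3 holds for volume-preserving maps.

## 3 Proof of Upper Bound.

Rescale so that $\sigma=L=1$ and $\mathrm{diam}(\mathcal K_i)\le\sqrt\kappa$. A *candidate* is a tuple $(S_1,\dots,S_m)$ of closed sets at pairwise distance at least $1/3$. We write $S_0$ for the complement of their union. The proof has four steps.

1. We describe a cluster to constant accuracy by a polynomial of degree $O(\kappa)$ in a Gaussian vector.
2. We cut each convex body into cells on which the measure is strongly concentrated. This improves the accuracy without raising the degree.
3. We combine the two steps to build a small family of candidates, one of which fits any given model.
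4. We use isoperimetry to show that a candidate which fits the data cannot split a cluster.

The transport and concentration inequalities we need are collected in Section 6.

### 3.1 Polynomial description of a cluster.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $N=\binom{d+D}{D}$. The polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $D$ form a subspace of $L^2(\gamma)$ of dimension $dN$. Fix a $\frac1{48}$-net $\mathcal N$ of its ball of radius $R$, with $|\mathcal N|\le(1+96R)^{dN}$.

**Lemma 1.** *Let $\mu$ be a log-concave density on a convex body $\mathcal K$ of diameter at most $\sqrt\kappa$. Let $g:\mathcal K\to B(0,R)$ be $1$-Lipschitz. Then there are a map $T$ with $T_\#\gamma=\mu$ and an element $p\in\mathcal N$ such that $\|g\circ T-p\|_{L^2(\gamma)}\le1/24$.*

*Proof.* Take $T$ from Lemma 9. Extend $g$ to $\mathbb R^d$ by composing it with the projection onto $\mathcal K$. Then $f=g\circ T$ lies in $H^1(\gamma)$, and

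$$\mathbb E\|\nabla f\|_F^2\le\mathbb E\|\nabla T\|_F^2\le\tfrac32\kappa .$$

In terms of the Hermite coefficients $f_\alpha$, the left side equals $\sum_\alpha|\alpha|\,\|f_\alpha\|^2$. Hence

$$\sum_{|\alpha|>D}\|f_\alpha\|^2\le\frac{3\kappa}{2(D+1)}\le\frac1{48^2}.$$

The truncation of $f$ to degree $D$ has norm at most $R$, so it is within $1/48$ of $\mathcal N$. □

### 3.2 Cutting a convex body into concentrated cells.

**Lemma 2.** *Let $\mu$ and $\mathcal K$ be as in Lemma 1, let $s\in(0,1]$, and let $\tau\in(0,1/2]$. For some $J\le C\kappa s^{-2}\log(2/\tau)$, there are at most $2^J$ disjoint convex subsets of $\mathcal K$ with the following properties. Their total measure is at least $1-\tau/2$, and $\mu$ conditioned on any one of them has covariance of operator norm at most $s^2$.*

*Proof.* Start from the single cell $\mathcal K$. In each round, split every cell whose conditional covariance has operator norm above $s^2$. Use the hyperplane through its barycenter orthogonal to a top eigenvector.

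Consider one split, and let $\xi$ be the centered coordinate along that eigenvector. By the law of total variance, the split lowers the average trace of the conditional covariance by at least

$$\mathrm{Var}\big(\mathbb E[\xi\mid\mathrm{sign}\,\xi]\big)\ge(\mathbb E|\xi|)^2\ge cs^2 .$$

The last inequality is the comparison of moments for log-concave variables.

Let $Y$ be the number of splits undergone by the cell of a random point drawn from $\mu$. The initial trace is at most $\kappa$, so summing over rounds gives $\mathbb EY\le\kappa/(cs^2)$. Thus $Y>J_0:=\lceil2\kappa/(cs^2)\rceil$ has probability at most $1/2$.

Every cell again carries a log-concave measure of diameter at most $\sqrt\kappa$. Repeating the argument inside the cells shows that $Y>qJ_0$ has probability at most $2^{-q}$. Take $q=\lceil\log_2(2/\tau)\rceil$ and $J=qJ_0$, and keep the cells that stop splitting by depth $J$. □

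### 3.3 A small family of candidates.

**Proposition 1.** *Let $\tau\in(0,1/2]$ and $\ell_\tau=\log(2/\tau)$. There is a finite family $\mathcal S$ of candidates, each with at most $1/w$ parts, such that*

$$\log|\mathcal S|\le\frac Cw\,2^J\,dN\log(2+R),\qquad J\le C\kappa\ell_\tau^3\min\{\log(ed),\kappa\ell_\tau^2\}.$$

*For every model with $k$ clusters, $\mathcal S$ contains a candidate $(S_1,\dots,S_k)$ with $\nu_i(S_i)\ge1-\tau$ for all $i$.*

*Proof.* Apply Lemma 2 to each $\mu_i$, with

$$s^{-2}=C\ell_\tau^2\min\{\log(ed),\kappa\ell_\tau^2\}.$$

The covariance $\Sigma$ of a retained cell satisfies $\|\Sigma\|_{\rm op}\le s^2$ and $\mathrm{tr}\,\Sigma^2\le s^2\kappa$. If the constant in $s^{-2}$ is large enough, Lemma 8(b) therefore gives the following property of each conditional measure:

$$\text{the }\tfrac16\text{-neighborhood of a set of measure at least }\tfrac12\text{ has measure at least }1-\tfrac\tau2.\tag{3}$$

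Use Lemma 1 to assign an element of $\mathcal N$ to each retained cell. The *code* of a model consists of $k$ and, for each $i\le k$, the set of elements assigned to the cells of $\mathcal K_i$. There are at most $w^{-1}(|\mathcal N|+1)^{2^J/w}$ codes.

For each code that occurs, choose one representative model, with clusters $\mathcal C_1',\dots,\mathcal C_k'$. Put into $\mathcal S$ the tuple

$$S_i=\{x:\mathrm{dist}(x,\mathcal C'_i)\le1/3\},\qquad i=1,\dots,k.$$

By (A3), this tuple is a candidate.

Now take any model, and let the primed objects belong to its representative. Fix a retained cell of $\mathcal K_i$, with conditional measure $\mu$ and transport map $T$. Some cell of $\mathcal K_i'$, with transport map $T'$, was assigned the same element of $\mathcal N$. Hence $\|g_i\circ T-g_i'\circ T'\|_{L^2(\gamma)}\le1/12$.

The map $g_i'\circ T'$ takes its values in $\mathcal C_i'$. By Markov's inequality, the set

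$$U=\{x\in\mathcal K_i:\mathrm{dist}(g_i(x),\mathcal C_i')\le1/6\}$$

therefore has $\mu(U)\ge3/4$. Every point of $\mathcal K_i$ within $1/6$ of $U$ is mapped into $S_i$. So (3) gives $\mu(g_i^{-1}(S_i))\ge1-\tau/2$. The discarded cells have total measure at most $\tau/2$, and the claim follows. □

### 3.4 Selecting a candidate.

Take $\mathcal S$ from Proposition 1 with $\tau=\theta/\Lambda$, and let $\mathbb P_n$ be the empirical measure.

**Algorithm 1.** Call $(S_1,\dots,S_m)\in\mathcal S$ *admissible* if $\mathbb P_n(S_0)\le3\theta$ and $\mathbb P_n(S_j)\ge w/2$ for all $j\ge1$. Choose an admissible candidate with the largest $m$, and return $\widehat y=j$ on $S_j$. If no candidate is admissible, return $\widehat y\equiv0$.

We have $\ell_\tau\le C\ell$ and $\theta^{-2}w^{-1}\le e^{C\ell}$. Hence (1), Hoeffding's inequality and a union bound show that, with probability at least $1-e^{-d}$,

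$$|\mathbb P_n(S_j)-\mathbb P(S_j)|\le\theta\quad\text{for every candidate in }\mathcal S\text{ and every }j\ge0.$$

We work on this event.

*Some admissible candidate has $k$ parts.* The candidate supplied by Proposition 1 has $\mathbb P_i(S_i)\ge1-\theta$, by (A2). So $\mathbb P(S_0)\le\theta+\epsilon\le2\theta$, and $\mathbb P_n(S_i)\ge w(1-\theta)-\theta\ge w/2$. It is therefore admissible.

*No admissible candidate splits a cluster.* Let $(S_1,\dots,S_m)$ be admissible, and fix $i$. Since $\mathbb P(S_0)\le4\theta$, we have $\nu_i(S_0)\le4\theta\Lambda/w$. Put

$$\beta=\frac{12\,\theta\Lambda\sqrt\kappa}{w}=\frac{\delta}{2\Lambda}<\frac14,$$

so that $\nu_i(S_0)\le\beta$. Divide $S_1,\dots,S_m$ into any two groups. The preimages of the two unions under $g_i$ are at distance at least $1/3$. By Lemma 8(a), one of the two unions has $\nu_i$-measure at most

$$3\sqrt\kappa\,\nu_i(S_0)\le\beta.\tag{4}$$

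Suppose every part had measure at most $\beta$. Adding parts one at a time would give a group of measure in $(\beta,2\beta]$. The remaining parts would have measure at least $1-3\beta>\beta$, contradicting (4).

So some part $S_{j(i)}$ has measure above $\beta$. By (4), the other parts together have measure at most $\beta$. Thus $\nu_i(S_{j(i)})\ge1-2\beta$, and

$$\mathbb P_i(S_{j(i)})\ge1-2\Lambda\beta=1-\delta.\tag{5}$$

**Conclusion.** Suppose an index $j\ge1$ were not of the form $j(i)$. Then (5) would give $\mathbb P(S_j)\le\delta+\epsilon<w/4$. But admissibility gives $\mathbb P(S_j)\ge w/2-\theta\ge w/4$. Hence $i\mapsto j(i)$ is onto, and $m\le k$.

The selected candidate therefore has $m=k$, and $i\mapsto j(i)$ is a bijection. Now (5) gives $\mathrm{err}(\widehat y)\le\delta$. □

## 4 Proof of Lower Bound.

We shear a convex body in two opposite directions by a random polynomial. There are three steps.

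1. We show that the polynomial has a small derivative and stays away from zero *everywhere*. The two sheared bodies then form a valid model.
2. We show that its values at the sample points are nearly independent.
3. We conclude that the labels cannot be predicted.

Both this proof and the next use the following observation.

**Lemma 3.** *Let $\mathbb P=(\mathbb P_1+\mathbb P_2)/2$, and put $a_j=\frac12\big(\mathbb P_1(\widehat y=j)-\mathbb P_2(\widehat y=j)\big)$. Then $\mathrm{err}(\widehat y)\ge\frac12-\|a\|_2/\sqrt2$.*

*Proof.* For $j\ne j'$,

$$\tfrac12\mathbb P_1(\widehat y=j)+\tfrac12\mathbb P_2(\widehat y=j')=\tfrac12\big(\mathbb P(\widehat y\in\{j,j'\})+a_j-a_{j'}\big)\le\tfrac12+\|a\|_2/\sqrt2.\qquad\square$$

### 4.1 The hard case.

In this section, let

$$D=\lfloor\kappa/9216\rfloor,\qquad m=\lfloor c_0d/\log(eD)\rfloor,\qquad m'=d-m,$$

where $c_0$ is a small universal constant. The hypotheses of Theorem 2 allow us to assume that $D\ge C$ and $72D\le m\le m'$.

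Let $W$ be an $m'\times(m+1)^D$ matrix of independent standard Gaussians, and define

$$F(u)=\frac1{\sqrt{m'}}\,Wu^{\otimes D},\qquad u\in\mathbb R^{m+1}.$$

The coordinates of $F$ are independent Gaussian fields with covariance $\langle u,u'\rangle^D/m'$.

**Lemma 4.** *With probability at least $0.99$, the following holds for all unit vectors $u$ and all unit vectors $v\perp u$:*

$$\tfrac12\le\|F(u)\|\le2,\qquad\|\nabla F(u)v\|\le4\sqrt D.$$

*Proof.* Take a $1/(10D^2)$-net of the unit sphere, of size at most $(CD^2)^{m+1}$. At a net point $u_0$, the variable $m'\|F(u_0)\|^2$ is chi-squared with $m'$ degrees of freedom. The restriction of $\nabla F(u_0)$ to $u_0^\perp$ is an $m'\times m$ matrix of independent $N(0,D/m')$ entries. Except with probability $Ce^{-cm'}$, we therefore have

$$0.9\le\|F(u_0)\|\le1.1,\qquad\big\|\nabla F(u_0)|_{u_0^\perp}\big\|_{\rm op}\le3\sqrt D .$$

For $c_0$ small, a union bound gives these inequalities at all net points with probability at least $0.99$.

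Let $M$ be the maximum of $\|F\|$ on the sphere. A symmetric multilinear form on Euclidean space has the same norm as its associated homogeneous polynomial (Banach, 1938). Hence $\|\nabla F\|_{\rm op}\le DM$ and $\|\nabla^2F\|_{\rm op}\le D^2M$ on the unit ball.

Comparing each point with its nearest net point gives $M\le1.1+M/10$, so $M\le1.23$. It also gives $\|F\|\ge0.9-M/10\ge1/2$ on the sphere.

Finally, let $u_0$ be the net point nearest to $u$. Then $|\langle v,u_0\rangle|=|\langle v,u_0-u\rangle|\le1/(10D^2)$, and so

$$\|\nabla F(u)v\|\le3\sqrt D+\frac{DM}{10D^2}+\frac{D^2M}{10D^2}\le4\sqrt D.\qquad\square$$

For $x\in\mathbb R^m$, set

$$u(x)=\frac{(2x,\ 1-\|x\|^2)}{1+\|x\|^2},\qquad h(x)=\frac{F(u(x))}{8\sqrt D},\qquad\sigma=\frac1{16\sqrt D}.$$

The map $u$ takes values in the unit sphere and is $2$-Lipschitz. On the event of Lemma 4, $h$ is therefore $1$-Lipschitz, and $\sigma\le\|h\|\le4\sigma$. Define

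$$\mathcal K=B^m(0,1)\times B^{m'}(0,\sigma/4),\qquad g_\pm(x,y)=(x,\ y\pm h(x)).$$

Let $\mathbb P$ be the equal mixture of the uniform laws on $g_+(\mathcal K)$ and $g_-(\mathcal K)$. The maps $g_\pm$ are inverse to each other, preserve volume, and are $2$-Lipschitz. For any two points of $\mathcal K$,

$$\sqrt2\,\|g_+(x,y)-g_-(x',y')\|\ge\|x-x'\|+\|h(x)+h(x')\|-\frac\sigma2\ge2\|h(x)\|-\frac\sigma2\ge\frac{3\sigma}2 .$$

So the clusters are at least $\sigma$ apart. With $L=2$ and $\rho=3$, we have $(L\rho/\sigma)^2=9216D\le\kappa$. Both clusters lie in $B(0,L\rho)$. Thus (A1)–(A4) hold on the event of Lemma 4.

### 4.2 The labels are nearly independent of the data.

Draw $W$, without conditioning on that event. Then draw $n+2$ labelled points

$$X_t=\big(x_t,\ y_t+z_th(x_t)\big),$$

where $(x_t,y_t)$ is uniform on $\mathcal K$ and $z_t$ is a uniform sign.

**Lemma 5.** *The law of $(X_t,z_t)_{t\le n+2}$ is within total variation distance*

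$$\Delta=\tfrac12(n+2)\sqrt d\,(36D/m)^{D/2}$$

*of a law under which the $z_t$ are independent uniform signs, independent of all the $X_t$.*

*Proof.* Condition on all $(x_t,y_t,z_t)$, and write $u_t=u(x_t)$. Each of the $m'$ coordinates of $(z_tF(u_t))_t$ is a Gaussian vector with covariance $G/m'$, where $G_{st}=z_sz_t\langle u_s,u_t\rangle^D$. These $m'$ vectors are independent. Replacing $G$ by the identity gives a law of the required kind.

Suppose $\|G-I\|_F\le1/2$. Since $\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$, the Kullback–Leibler divergence between the two conditional laws is at most $m'\|G-I\|_F^2/2$. By Pinsker's inequality, their total variation distance is at most $\frac12\sqrt{m'}\,\|G-I\|_F$. This bound is trivially true when $\|G-I\|_F>1/2$, because $m'\ge16$.

It remains to bound $\mathbb E\langle u_1,u_2\rangle^{2D}$. The first $m$ coordinates of $u_t$ form a rotation-invariant vector of norm at most one. Their contribution to the inner product thus has $L^{2D}$ norm at most $\sqrt{2D/m}$.

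The last coordinates contribute a number between $0$ and $2(1-\|x_1\|)$. Since $\Pr(1-\|x_1\|>r)\le e^{-mr}$, this contribution has $L^{2D}$ norm at most $4D/m\le4\sqrt{D/m}$. Altogether,

$$\mathbb E\|G-I\|_F^2\le(n+2)^2(36D/m)^D,$$

and Jensen's inequality completes the proof. □

**Conclusion.** Let $\widehat y$ be computed from the first $n$ labelled points, and define $a$ as in Lemma 3. Given $W$ and $\widehat y$, the last two points are independent. Therefore

$$\mathbb E\|a\|_2^2=\mathbb E\big[z_{n+1}z_{n+2}\mathbf 1\{\widehat y(X_{n+1})=\widehat y(X_{n+2})\}\big]\le2\Delta,$$

because this expectation vanishes under the comparison law of Lemma 5. Lemma 3 then gives $\mathbb E\,\mathrm{err}(\widehat y)\ge\frac12-\sqrt\Delta$.

Put $B=m/(36D)\ge2$. We have $d\le CBD\log(eD)$ and $D\ge C$, which give $B^{D/4}\ge600\sqrt d$. Condition (2) implies $n\le B^{D/4}$, and so $\Delta\le1/400$.

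Removing the exceptional event of Lemma 4 lowers the expected error by at most $0.01$. Hence some $W$ that gives a valid model has expected error at least $0.4$. □

## 5 Proof of Statistical Query Bound.

We build each cluster around a random coset of a binary linear code. We first show that two random cosets give separated clusters. We then show that a fixed query carries almost no information about the coset.

### 5.1 The hard case.

Let $m=6\lfloor(d-1)/9\rfloor$ and $\eta=10^{-3}$. We use the existence of low-density parity-check codes (Gallager, 1963): for large $m$ divisible by $6$, there is a binary $(m/2)\times m$ matrix $H$ with the following properties.

- Each column has at most $3$ ones, and each row has at most $6$.
- Every nonzero vector in the kernel of $H$ over $\mathbb F_2$ has at least $c_1m$ ones, where $c_1>0$ is universal.

Take $\mathcal K=[-1,1]^d$ with the uniform measure. Write its points as $(x,\xi,\zeta)$, where $x\in\mathbb R^{m/2}$, $\xi\in\mathbb R^m$ and $\zeta\in\mathbb R^{d-3m/2}$.

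Let $\phi(t)$ be $t/\eta$ clipped to $[-1,1]$. Let $\chi$ be the increasing map that sends $\mathrm{Unif}[-1,1]$ to

$$\eta\,\mathrm{Unif}[-1,1]+(1-\eta)\,\mathrm{Unif}[1/2,1].$$

Both maps are $\eta^{-1}$-Lipschitz. Define

$$F_e(x,\xi)=\chi(\xi_e)\prod_{j:H_{je}=1}\phi(x_j),\qquad e=1,\dots,m.$$

The Jacobian of $F$ has at most $4$ nonzero entries per row and $6$ per column, each at most $1/\eta$ in absolute value. So $F$ is $L_0$-Lipschitz with $L_0=5/\eta$.

Let $\mathcal G$ be the set of $(x,\xi)$ for which at most $\eta m$ indices have $|x_j|<\eta$, and at most $2\eta m$ indices have $\chi(\xi_e)<1/2$. By Chernoff's bound, $\mathcal G$ has measure at least $1-Ce^{-cm}$.

Draw $b_+,b_-$ independently and uniformly from $\{\pm1\}^m$, and set

$$g_\pm(x,\xi,\zeta)=\Big((|x_j|)_j,\ \ b_\pm\odot F(x,\xi),\ \ \zeta\pm L_0\,\mathrm{dist}\big((x,\xi),\mathcal G\big)\,e_1\Big),$$

where $\odot$ is the coordinatewise product. Let $\mathbb P_\pm$ be the images of the uniform measure, and let $\mathbb P$ be their equal mixture.

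Given $x$ with no zero coordinate, the last two blocks have a joint density. Hence $\mathbb P$ has a density. The maps $g_\pm$ are $L$-Lipschitz with $L=2L_0$. With $\rho=2\sqrt d$, their images lie in $B(0,L\rho)$.

**Lemma 6.** *With probability at least $1-2^{-0.03m}$, the two images are at distance at least $\sqrt m/10$.*

*Proof.* The vectors $\big(\prod_js_j^{H_{je}}\big)_e$, for $s\in\{\pm1\}^{m/2}$, form a subgroup $\Gamma$ of $\{\pm1\}^m$ of size at most $2^{m/2}$. A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. With the stated probability, $b_+\odot b_-$ is therefore at Hamming distance at least $m/10$ from $\Gamma$. Assume this holds.

For each $u\in\mathcal G$, there is $v\in\Gamma$ such that $v_eF_e(u)\ge1/2$ for all but $8\eta m$ indices $e$. So for $u,u'\in\mathcal G$,

$$\|b_+\odot F(u)-b_-\odot F(u')\|^2\ge m/10-16\eta m\ge m/16 .$$

For general $u,u'$, let $t=L_0\big(\mathrm{dist}(u,\mathcal G)+\mathrm{dist}(u',\mathcal G)\big)$. The middle blocks of the two images differ by at least $\sqrt m/4-t$. The last blocks differ by at least $t-2$. The larger of these is at least $\sqrt m/8-1\ge\sqrt m/10$. □

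On this event, (A1)–(A4) hold with $(L\rho/\sigma)^2$ bounded by a universal constant $\kappa_0$.

### 5.2 Queries do not depend on the coset.

Let $\widetilde{\mathbb P}_b$ be the law of $\big((|x_j|)_j,\ b\odot F(x,\xi),\ \zeta\big)$, and let $\mathbb P_0$ be its average over $b$.

**Lemma 7.** *Let $\psi$ be a fixed measurable function from $\mathbb R^d$ into the unit ball of $\ell^2$. Then, for a universal $c_2>0$,*

$$\mathbb E_{b_\pm}\big\|\mathbb E_{\mathbb P_\pm}\psi-\mathbb E_{\mathbb P_0}\psi\big\|^2\le e^{-c_2d}.$$

*Proof.* The laws $\mathbb P_\pm$ and $\widetilde{\mathbb P}_{b_\pm}$ are within total variation distance $Ce^{-cm}$, because the two maps agree when $(x,\xi)\in\mathcal G$. It therefore suffices to bound the variance of $\Psi(b)=\mathbb E_{\widetilde{\mathbb P}_b}\psi$.

Condition on $\mathcal M=\big((|x_j|)_j,(|\chi(\xi_e)|)_e,\zeta\big)$. The signs $s_j$ of $x_j$ and $t_e$ of $\chi(\xi_e)$ are conditionally independent. The $s_j$ are uniform, and

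$$\big|\mathbb E[t_e\mid\mathcal M]\big|\le\frac{2-2\eta}{2-\eta}\le1-\frac\eta2 .$$

Given $\mathcal M$, the observation is a function of $b\odot v$, where $v_e=t_e\prod_js_j^{H_{je}}$. Expand $\psi$ in the Fourier basis of this sign vector. Its coefficients satisfy $\sum_S\|\widehat\psi_{\mathcal M}(S)\|^2\le1$, and the Fourier coefficients of $\Psi$ are

$$\widehat\Psi(S)=\mathbb E\Big[\widehat\psi_{\mathcal M}(S)\ \mathbb E\Big(\prod_{e\in S}v_e\,\Big|\,\mathcal M\Big)\Big].$$

The inner expectation vanishes unless the indicator of $S$ lies in the kernel of $H$. For a nonempty $S$ of this kind, $|S|\ge c_1m$, so the inner expectation is at most $(1-\eta/2)^{c_1m}$ in absolute value. Jensen's inequality and Parseval's identity now give

$$\sum_{S\ne\emptyset}\|\widehat\Psi(S)\|^2\le(1-\eta/2)^{2c_1m}.\qquad\square$$

**Conclusion.** Let $\tau=e^{-c_2d/4}$, and suppose the algorithm makes at most $1/\tau$ queries. Fix its internal randomness, and answer each query $\psi$ by $\mathbb E_{\mathbb P_0}\psi$. The queries and the output $\widehat y$ then do not depend on $b_\pm$.

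Apply Lemma 7 to each query, and also to the function that sends $x$ to the $\widehat y(x)$th basis vector of $\ell^2$. By Markov's inequality and a union bound, with probability at least $1-4\tau$ all these expectations under $\mathbb P_+$ and $\mathbb P_-$ are within $\tau$ of their values under $\mathbb P_0$.

On that event every answer is valid, and $\|a\|_2\le\tau$. Lemma 3 then gives $\mathrm{err}(\widehat y)\ge1/2-\tau$.

By averaging, some pair $(b_+,b_-)$ satisfies the separation of Lemma 6 and makes this event hold with probability at least $0.9$ over the algorithm's randomness. For that pair, use the oracle that answers $\mathbb E_{\mathbb P_0}\psi$ whenever this is valid, and answers exactly otherwise. The expected error is at least $0.9(1/2-\tau)\ge0.4$. □

## 6 Transport and Concentration Inequalities.

We use two known facts about log-concave measures.

**Lemma 8.** *Let $\mu$ be a log-concave probability density on a convex body $\mathcal K\subset\mathbb R^d$, with covariance $\Sigma$.*

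*(a) (Dyer and Frieze, 1991.) For disjoint measurable $U,V\subset\mathcal K$,*

$$\mu\big(\mathcal K\setminus(U\cup V)\big)\ge\frac{\mathrm{dist}(U,V)}{\mathrm{diam}(\mathcal K)}\min\{\mu(U),\mu(V)\}.$$

*(b) Let $\psi^2=\min\{\|\Sigma\|_{\rm op}\log(ed),\ (\mathrm{tr}\,\Sigma^2)^{1/2}\}$. If $\mu(U)\ge1/2$, then*

$$\mu\{x:\mathrm{dist}(x,U)>t\}\le Ce^{-ct/\psi}.$$

Part (b) combines the isoperimetric bounds of Klartag (2023) and of Lee and Vempala (2019, Theorem 12) with the concentration inequality of Gromov and Milman (1983).

The last lemma is what lets Theorem 1 handle arbitrary convex bodies with no loss in the exponent.

**Lemma 9.** *Let $\mu$ be a compactly supported log-concave probability density on $\mathbb R^d$. There is a map $T\in H^1(\gamma;\mathbb R^d)$ with $T_\#\gamma=\mu$ and*

$$\mathbb E_\gamma\|\nabla T\|_F^2\le\tfrac32\,\mathrm{tr}\,\mathrm{Cov}(\mu).$$

*Proof.* We first prove the bound for a smooth density $\mu=e^{-V}$ on $\mathbb R^d$ with $aI\preceq\nabla^2V\preceq bI$, where $a>0$. Let $T=\nabla\varphi$ be the Brenier map from $\gamma$ to $\mu$, and let $H=\nabla^2\varphi$.

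The map $T$ is a smooth diffeomorphism (Cordero-Erausquin and Figalli, 2019). The contraction theorem of Caffarelli (2000), applied to $T$ and to its inverse, gives $b^{-1/2}I\preceq H\preceq a^{-1/2}I$.

The change of variables formula reads $\log\det H=V(T)-\|z\|^2/2+\text{const}$. Write $H^{ij}$ for the entries of $H^{-1}$, and define

$$\mathcal Lu=\sum_{i,j}H^{ij}\partial_{ij}u-\sum_j(\partial_jV)(T)\,\partial_ju .$$

The Gaussian density times $H^{-1}$ equals $e^{-V(T)}$ times the cofactor matrix of $H$, and the cofactor matrix is divergence-free. So for compactly supported smooth $v$,

$$\int v\,\mathcal Lu\,d\gamma=-\int\langle H^{-1}\nabla u,\nabla v\rangle\,d\gamma.\tag{6}$$

Differentiating the change of variables formula twice gives

$$\mathcal LH=Q+H\,\nabla^2V(T)\,H-I\ \succeq\ Q-I,\qquad Q_{ij}=\mathrm{tr}\big(H^{-1}\partial_iH\,H^{-1}\partial_jH\big).\tag{7}$$

At a given point, choose orthonormal coordinates in which $H=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Then

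$$\mathrm{tr}(H^2Q)+\sum_{i,j}H^{ij}\,\mathrm{tr}\big(\partial_i(H^2)\,\partial_jH\big)=\sum_{i,j,l}\varphi_{ijl}^2\Big(\frac{\lambda_i^2}{\lambda_j\lambda_l}+\frac{\lambda_i}{\lambda_l}+\frac{\lambda_j}{\lambda_l}\Big)\ge3\|\nabla^3\varphi\|_F^2.\tag{8}$$

To see the inequality, note that $\varphi_{ijl}$ is symmetric. We may therefore average each of the three ratios over permutations of $(i,j,l)$. Each average is at least $1$, by the inequality of arithmetic and geometric means.

Let $\omega$ be a smooth cutoff with $0\le\omega\le1$, equal to $1$ on $B(0,t)$, and with $\|\nabla\omega\|\le C/t$. Multiply (7) by $\omega^2H^2$, take the trace, and integrate using (6). Since $H$ and $H^{-1}$ are bounded, (8) gives

$$3\int\omega^2\|\nabla^3\varphi\|_F^2\,d\gamma\le\int\|H\|_F^2\,d\gamma+\frac{C_{a,b,d}}t\Big(\int\omega^2\|\nabla^3\varphi\|_F^2\,d\gamma\Big)^{1/2}.$$

Letting $t\to\infty$, we obtain $\mathbb E\|\nabla^3\varphi\|_F^2\le\frac13\mathbb E\|H\|_F^2$. The Gaussian Poincaré inequality, applied to each entry of $H$, then gives

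$$\mathbb E\|H\|_F^2-\|\mathbb EH\|_F^2\le\tfrac13\,\mathbb E\|H\|_F^2 .$$

With $Z\sim\gamma$, integration by parts gives $\mathbb EH=\mathbb E[(T(Z)-\mathbb ET(Z))Z^\top]$. By Bessel's inequality, $\|\mathbb EH\|_F^2\le\mathrm{tr}\,\mathrm{Cov}(\mu)$. This proves the bound in the smooth case.

For general $\mu$, let $\mu_a$ have density proportional to $e^{-a\|y\|^2/2}\,(\mu*N(0,aI))(y)$. Its potential is smooth, with Hessian between $aI$ and $(a+1/a)I$. As $a\to0$, the measures $\mu_a$ converge weakly to $\mu$, together with their second moments.

The corresponding maps $T_a$ are thus bounded in $H^1(\gamma)$, which embeds compactly in $L^2(\gamma)$. A subsequence converges strongly in $L^2(\gamma)$ and weakly in $H^1(\gamma)$. Its limit pushes $\gamma$ forward to $\mu$, and satisfies the bound by lower semicontinuity. □
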